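# SPLINE INTERPOLATION ON THE SPHERE AT OPTIMALLY PLACED POINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare thin plate spline interpolation of order $m>1$ on the sphere, at $n$ points placed as well as possible, with expansion in the first $n$ spherical harmonics, which is the best method using $n$ linear measurements. If $g_n$ and $a_n$ are the worst case $L_2$ errors of the two methods over functions of unit spline energy, then

$$1<\liminf_{n\to\infty}\frac{g_n}{a_n}\le\limsup_{n\to\infty}\frac{g_n}{a_n}\le\kappa_m,\qquad \kappa_p=\left(\frac{\pi}{\sin(\pi/p)}\right)^{p/2}(p-1)^{-(p-1)/2}.$$

Here $\kappa_m\sim\sqrt{em}$. The lower limit tends to infinity with $m$, although the rate we obtain is very slow. On the circle the limit is 1. Grids made by mapping plane lattices onto the sphere, hexagonal ones included, lose at least the exponential factor $(2\sqrt3/\pi)^{m/2}$, and so are not optimal for $m\ge51$. The upper bound comes from a greedy rule which works in any reproducing kernel space whose penalty has eigenvalues asymptotic to $cj^p$, $p>1$. In that generality we prove that $\kappa_p$ is the best possible constant. Corresponding results are proved on closed Riemannian manifolds of dimension at least two.

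**Key words.** splines on the sphere, spherical harmonics, optimal design, $n$-widths, sampling numbers

**1. Introduction.** Suppose that a smooth field on the earth is to be reconstructed from $n$ numbers. The best numbers to have are its first $n$ spherical harmonic coefficients, but a network of stations supplies values at $n$ points. Wahba [18] constructed the splines which make the best use of such values. We ask how much is lost when the stations are placed as well as possible, and whether they should form a regular grid.

Let $M$ be the sphere $S$, or more generally a closed connected smooth Riemannian manifold of dimension $d$. Let $m>d/2$, and let $\|\cdot\|$ be the $L_2$ norm. The spline $u_X$ interpolating $u$ on a finite set $X$ is the interpolant which minimizes $J_m(v)=\|(-\Delta)^{m/2}v\|^2$. Since $J_m(u-u_X)=J_m(u)-J_m(u_X)$, its largest error over $J_m(u)\le1$ is

$$e(X)=\sup\{\|u\|:\ J_m(u)\le1,\ u=0\text{ on }X\}. \tag{1.1}$$

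No method based on the same values does better, because they do not distinguish such a $u$ from $-u$. Let $\gamma_1\le\gamma_2\le\cdots$ be the eigenvalues of $(-\Delta)^m$, and put

$$g_n=\inf_{\#X=n}e(X),\qquad a_n=\gamma_{n+1}^{-1/2}. \tag{1.2}$$

Then $a_n$ is the largest error of the eigenfunction expansion with $n$ terms. Any $n$ linear functionals annihilate a nonzero combination of the first $n+1$ eigenfunctions. Hence $a_n$ cannot be improved, and $g_n\ge a_n$.

On the circle nothing is lost; see Golomb [8] and Pinkus [16] for the classical theory. If $u$ vanishes at $n$ equally spaced points, the inequalities of Wirtinger and Jensen give $J_m(u)\ge(n/2)^{2m}\|u\|^2$. Thus $g_n=a_n$ for even $n$ and all $m\ge1$.

On the sphere it is known that $g_n/a_n$ is bounded for each $m$; see, for example, Narcowich, Sun, Ward and Wendland [13]. For general kernels of finite trace, following Krieg and Ullrich [9], Dolbeault, Krieg and Ullrich [7] proved that

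$$g_{Cn}^2\le\frac1n\sum_{k\ge n}a_k^2 \tag{1.3}$$

with a large absolute constant $C$. Methods with less oversampling appear in [2], [5], and [10] is a recent survey. These results settle the rate of convergence. They leave open the actual cost of using function values, and whether on the sphere there is any cost.

We prove the following, with $\kappa_p$ as in the abstract.

A) In any reproducing kernel space with $\gamma_j\sim cj^p$, $p>1$, one has $\limsup g_n/a_n\le\kappa_p$. For each such sequence $\gamma_j$ there is a space in which equality holds. On $M$ the exponent is $p=2m/d$.

B) Grids on $S$ which somewhere look like a lattice of at most average density satisfy $\liminf e(X_n)/a_n\ge(2\sqrt3/\pi)^{m/2}$.

C) If $d\ge2$, then $\liminf g_n/a_n>1$ for every $m>d/2$, and this lower limit tends to infinity with $m$.

Thus the sphere has no substitute for equally spaced points, even up to a factor independent of $m$. Nevertheless $n$ well placed stations are asymptotically worth at least $\kappa_m^{-2/m}n$ harmonic coefficients, and this fraction tends to 1 as $m\to\infty$. For the grids in B) the fraction never exceeds $\pi/(2\sqrt3)=0.906\ldots$.

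The construction in A) uses the barrier method of Batson, Spielman and Srivastava [3], in the one-sided form of [17]. Its closest precedent known to us is the work of Cai, Xu and Xu [4], who select columns of a finite matrix by means of interlacing polynomials and a barrier estimate. The packing density in B) is familiar from the sampling theorem of Petersen and Middleton [15]. For band limited functions, irregular sets are known to approach the critical density of Landau [11]; see Marzo and Ortega-Cerdà [12] for the sphere. The proof of C) uses the fact that different spheres through a common point are almost disjoint. We recall a similar use of this fact in recent preprints on exponential Riesz bases for the ball. No result on Riesz bases is needed here, where the set may change with $m$ and no frame bounds are assumed.

The points are constructed in § 2, and § 3 shows that the constant is sharp. In § 4 we pass to Euclidean space and prove B), and in § 5 we prove C).

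We remark that the asymptotic bounds on $S$ hold unchanged for the pseudo-splines of [18]. The eigenvalues of their penalty $Q_m$ are asymptotic to those of $J_m$, with the same eigenfunctions, so $|Q_m(u)-J_m(u)|\le\varepsilon J_m(u)+C_\varepsilon\|u\|^2$ for every $\varepsilon>0$.

**2. A rule for placing the points.** Let $Y_1,Y_2,\ldots$ be real orthonormal functions on a $\sigma$-finite measure space, defined at every point. Let $0\le\gamma_1\le\gamma_2\le\cdots$ satisfy

$$\sum_j\frac1{1+\gamma_j}<\infty,\qquad \sum_j\frac{Y_j(P)^2}{1+\gamma_j}<\infty\quad\text{for all }P. \tag{2.1}$$

Let $\mathcal H$ be the reproducing kernel space of all $u=\sum u_jY_j$ with $\sum(1+\gamma_j)u_j^2<\infty$, and put $J(u)=\sum\gamma_ju_j^2$. Define $e(X)$, $g_n$ and $a_n$ by (1.1) and (1.2), with $J$ in place of $J_m$. Fix $t>0$ and set

$$D(t)=\sum_j\frac{t}{t+\gamma_j},\qquad \delta=\frac t{D(t)},\qquad z_k=-t+k\delta .$$

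Suppose that $k$ points have been chosen, and let $\mathcal H_k$ be the subspace of functions vanishing at them. On $\mathcal H_k$ the form $J$ has eigenvalues $\gamma_{kj}\ge\gamma_j$ and $L_2$-orthonormal eigenfunctions $\psi_j$. We shall maintain the conditions

$$z_k<\gamma_{k1},\qquad \sum_j\frac1{\gamma_{kj}-z_k}\le\frac1\delta , \tag{2.2}$$

which hold for $k=0$.

Put $s_j=(\gamma_{kj}-z_k)^{-1}$. By (2.2), $s_1<1/\delta$, and so $z_{k+1}<\gamma_{k1}$. Hence $J(u)-z_{k+1}\|u\|^2$ is the square of an equivalent norm on $\mathcal H_k$. Its reproducing kernel is

$$R(P,P')=\sum_jr_j\psi_j(P)\psi_j(P'),\qquad r_j=(\gamma_{kj}-z_{k+1})^{-1}.$$

We have $\int R(P,P)\,dP=\sum r_j$ and $\iint R^2=\sum r_j^2$. Also $R(P,\cdot)=0$ wherever $R(P,P)=0$. There is therefore a point $P$ with $R(P,P)>0$ and

$$\frac{\int R(P,P')^2\,dP'}{R(P,P)}\ge\frac{\sum r_j^2}{\sum r_j}. \tag{2.3}$$

Take it as the next point. With the same norm, the kernel of $\mathcal H_{k+1}$ is $R-R(\cdot,P)R(P,\cdot)/R(P,P)$. Integrating along the diagonal gives

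$$\sum_j\frac1{\gamma_{k+1,j}-z_{k+1}}\le\sum r_j-\frac{\sum r_j^2}{\sum r_j}. \tag{2.4}$$

Since $r_j=s_j(1+\delta r_j)$,

$$\sum r_j^2\sum s_j-\sum r_js_j\sum r_j=\frac\delta2\sum_{i,j}s_is_j(r_i-r_j)^2\ge0 .$$

Together with (2.2), this yields

$$\sum r_j-\sum s_j=\delta\sum r_js_j\le\frac{\sum r_js_j}{\sum s_j}\le\frac{\sum r_j^2}{\sum r_j}.$$

Thus the right side of (2.4) is at most $\sum s_j\le1/\delta$. Since also $z_{k+1}<\gamma_{k1}\le\gamma_{k+1,1}$, (2.2) holds for $k+1$. After $n$ steps we have $e(X)^{-2}=\gamma_{n1}>z_n$.

If $\gamma_j\sim cj^p$ with $p>1$, then as $t\to\infty$

$$D(t)\sim(t/c)^{1/p}\int_0^\infty\frac{dx}{1+x^p}=(t/c)^{1/p}\frac{\pi/p}{\sin(\pi/p)}.$$

Choosing $t$ so that $D(t)=(1-1/p)n$ gives $z_n=t/(p-1)\sim cn^p\kappa_p^{-2}$. We have proved

**THEOREM 1.** *Assume* (2.1). *For every $t>0$ and every $n$, the rule* (2.3) *produces a set $X$ of $n$ points with*

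$$e(X)^{-2}>t\left(\frac n{D(t)}-1\right).$$

*If $\gamma_j\sim cj^p$ with $c>0$ and $p>1$, then $\limsup g_n/a_n\le\kappa_p$.*

By Weyl's law this applies on $M$ with $p=2m/d$. The left side of (2.3) is the reduction in integrated posterior variance due to an observation at $P$, for a prior which is changed slightly at each step. We also note that $t=n/\sum_{j>n}\gamma_j^{-1}$ gives $D(t)\le2n$, so that (1.3) holds with $C=4$.

**3. The constant $\kappa_p$ is best possible.** Let $\gamma_j\sim cj^p$ be given. We may take $c=1$. Our measure space will be the positive integers with counting measure, cut into consecutive finite blocks. The $Y_j$ with $j$ in a given block will be supported on that block, where they form the columns of an orthogonal matrix. Then (2.1) holds.

Suppose that the integers up to $j_0$ have been used. Fix an integer $L\ge2$, let $n$ be large, and let the next block have $Ln$ elements. The matrices

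$$A=n^{-p}\operatorname{diag}(\gamma_{j_0+1},\ldots,\gamma_{j_0+Ln})$$

have bounded norms. Their spectral distributions converge to the law $\nu$ of $x^p$, where $x$ is uniform on $[0,L]$. Let $O$ be uniformly distributed on $SO(Ln)$. For a set $X$ of $n$ points of the block, let $A_X$ be $OAO'$ with the rows and columns in $X$ deleted. Functions supported on the rest of the block show that

$$e(X)^{-2}\le n^p\lambda_{\min}(A_X). \tag{3.1}$$

We use two known facts.

(i) The expected spectral distribution of $A_X$ converges to the compactly supported law $\nu'$ whose $R$-transform is $\mathcal R_{\nu'}(s)=\mathcal R_\nu((1-1/L)s)$. This is asymptotic freeness [6] combined with the formula for free compression [14, Lecture 14]. Here $\mathcal R_\nu(s)+1/s$ is the inverse function, near infinity, of $z\mapsto\int(z-x)^{-1}d\nu(x)$.

(ii) Let $k\ge3$, and let a function on $SO(k)$ have Lipschitz constant $\ell$ in the Hilbert–Schmidt norm. It differs from its mean by more than $\alpha$ with probability at most $2\exp(-c_0k\alpha^2/\ell^2)$, where $c_0>0$ is absolute [1, § 4.4].

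Put

$$\Phi_L(t)=\int_0^L\frac{dx}{x^p+t},\qquad h_L(t)=\frac1{\Phi_L(t)}-t .$$

Evaluating (i) at $s=-\Phi_L(t)/(L-1)$ gives, for large $t$,

$$\int\frac{d\nu'(x)}{x-h_L(t)}=\frac{\Phi_L(t)}{L-1}. \tag{3.2}$$

The function $h_L$ is continuous on $[0,\infty)$, vanishes at 0, and tends to $-\infty$. As $L\to\infty$ it decreases to $h_\infty$, whose maximum is $\kappa_p^{-2}$ by elementary calculus. Thus $h_L$ attains its maximum $h_L^*$ at some $t^*>0$, and Dini's theorem shows that $h_L^*\to\kappa_p^{-2}$.

The support of $\nu'$ must meet $(-\infty,h_L^*]$. Otherwise both sides of (3.2) would be analytic, and hence equal, for all $t>0$. But at $t^*$ the left side has derivative zero, while the right side has negative derivative.

Let $f(x)=(h_L^*+1/L-x)_+$, so that $\int f\,d\nu'>0$. By (i), the mean of

$$\frac{\operatorname{tr}f(A_X)}{(L-1)n}$$

has a positive limit. By the Hoffman–Wielandt inequality, this function of $O$ has Lipschitz constant at most $2\|A\|/\sqrt{(L-1)n}$. By (ii), for large $n$ it vanishes with probability at most $2\exp(-c_1n^2)$, where $c_1>0$ does not depend on $n$ or $X$.

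There are at most $2^{Ln}$ sets $X$. For large $n$ we can therefore fix $O$ so that $\lambda_{\min}(A_X)<h_L^*+1/L$ for all of them. Points outside the block impose no condition on functions supported in it, so (3.1) gives $g_n^{-2}\le(h_L^*+1/L)n^p$. Constructing successive blocks with $L=2,3,\ldots$ and $n\to\infty$, and using Theorem 1, we obtain

**THEOREM 2.** *For every nondecreasing nonnegative sequence $\gamma_j\sim cj^p$, with $c>0$ and $p>1$, there is an orthonormal system satisfying* (2.1) *for which $\limsup g_n/a_n=\kappa_p$.*

For example, when $a_n\sim c/n$, the largest possible asymptotic cost of using function values is exactly the factor $\kappa_2=\pi$. The theorem does not say that the spherical harmonics are an extremal system.

**4. Passage to Euclidean space, and lattice grids.** We return to $M$. For $m'\ge m$, Jensen's inequality gives $J_{m'}(u)/\|u\|^2\ge(J_m(u)/\|u\|^2)^{m'/m}$. Since $a_n^{1/m}$ does not depend on $m$,

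$$(e(X)/a_n)^{1/m}\ \text{ is nonincreasing in } m. \tag{4.1}$$

It will therefore suffice to prove lower bounds when $m$ is an even integer, as we now assume.

Let $B$ be the unit ball in $\mathbb R^d$, and put

$$\rho=(2\pi)^{-d}|B|,\qquad \omega_n=\left(\frac n{\rho\operatorname{vol}M}\right)^{1/d}.$$

Weyl's law says that $a_n\sim\omega_n^{-m}$. By a *magnified chart* we mean normal coordinates at some point of $M$, multiplied by $\omega_n$. On this scale $n$ points have average density $\rho$.

Fix an open cube $Q\subset\mathbb R^d$ centered at 0. A magnified chart carries a nonzero $u\in C_c^\infty(Q)$ to a function $\tilde u$ on $M$, and

$$\frac{a_n^2J_m(\tilde u)}{\|\tilde u\|^2}=(1+o(1))\frac{\|\Delta^{m/2}u\|^2}{\|u\|^2} \tag{4.2}$$

as $n\to\infty$, uniformly in $u$ and in the chart. Indeed, the magnified metrics converge with all derivatives to the Euclidean metric, and $\|\Delta^{m/2}u\|$ controls the $H^m$ norm on $C_c^\infty(Q)$.

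We say that sets $X_n$ of $n$ points, with $n\to\infty$ through some sequence, have a *lattice patch* if, in suitable magnified charts, their counting measures converge vaguely to that of $x_0+\Lambda$, where $\Lambda$ is a lattice of density at most $\rho$.

This covers the grids made by refining fixed lattices in finitely many polygons whose interiors are mapped diffeomorphically onto pieces that partition $S$. Their limiting density is continuous on each piece and has average $\rho$, so it is at most $\rho$ somewhere. Latitude–longitude, cubed sphere and projected icosahedral grids are examples.

Let $\delta_d$ be the largest density of a lattice packing of balls in $\mathbb R^d$. The lattice $\{\eta:\eta\cdot\Lambda\subset2\pi\mathbb Z\}$ has cell volume at most $|B|$. It therefore contains an $\eta\ne0$ with $|\eta|/2\le\delta_d^{1/d}$. For a smooth cutoff $\chi$, the function

$$u(x)=\chi(x/L)\sin\tfrac12\eta\cdot(x-x_0)$$

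vanishes on $x_0+\Lambda$, and $\|\Delta^{m/2}u\|/\|u\|\to(|\eta|/2)^m$ as $L\to\infty$.

For fixed $L$ we can make $u$ vanish on the magnified $X_n$ by subtracting $o(1)$ multiples of finitely many fixed disjoint bumps centered at lattice points. Now (4.2) and (4.1) give

**THEOREM 3.** *If the sets $X_n$ have a lattice patch, then for every real $m>d/2$,*

$$\liminf e(X_n)/a_n\ge\delta_d^{-m/d}.$$

*On $S$ this bound is $(2\sqrt3/\pi)^{m/2}$, which exceeds $\kappa_m$ for $m\ge51$.*

For the last assertion, at $m=51$ the logarithms of the squares of the two quantities are $4.98\ldots$ and $4.95\ldots$. From there on the first has derivative greater than $0.09$, and the second has derivative less than $0.03$.

To treat arbitrary sets we make them periodic. Let $\Gamma\subset\mathbb R^d$ be a lattice of frequencies, with cell volume $|\Gamma|$. Let $X$ be a set of $N$ points which are distinct modulo the corresponding periods. Write $e_\eta=(e^{i\eta\cdot x})_{x\in X}\in\mathbb C^N$, and let $I$ be the space of exponentially decreasing sequences $f$ on $\Gamma$ with $\sum f(\eta)e_\eta=0$.

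**LEMMA.** *If $m$ is even and $\liminf g_n/a_n<\mu^{-1/2}$, then $\Gamma$ and $X$ can be chosen so that $N|\Gamma|=|B|$ and*

$$\sum_\eta|\xi+\eta|^{2m}|f(\eta)|^2\ge\mu\sum_\eta|f(\eta)|^2\qquad\text{for all }f\in I,\ \xi\in\mathbb R^d. \tag{4.3}$$

*Proof.* There are $\mu_1>\mu$ and, for infinitely many $n$, sets $X_n$ with $a_n^2e(X_n)^{-2}\ge\mu_1$. Take $\varepsilon$ small and then $\ell$ large, and let $Q$ have side $(1+\varepsilon)\ell$.

Choose the center and the orthonormal frame of a magnified chart uniformly at random. Given the center, the probability that a point falls in $Q$ is the rotational average of the indicator of $Q$, evaluated at the magnified distance. Integration over the center shows that the expected number of points of $X_n$ in $Q$ tends to $\rho|Q|$. By (4.2) we obtain a set $Y\subset Q$ of at most $\rho|Q|+1$ points such that

$$\|\Delta^{m/2}v\|^2\ge(\mu_1-\varepsilon)\|v\|^2$$

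for all $v\in C_c^\infty(Q)$ vanishing on $Y$.

Let $\Gamma=(2\pi/\ell)\mathbb Z^d$, and let $X$ be $Y$ modulo $\ell\mathbb Z^d$. Take a smooth real $\chi$, compactly supported in $Q/\ell$, with $\sum_{k\in\mathbb Z^d}\chi(x-k)^2=1$. Apply the last inequality to

$$v(x)=\chi(x/\ell)\sum f(\eta)e^{i(\xi+\eta)\cdot x}.$$

We have $\|v\|^2=\ell^d\sum|f(\eta)|^2$. The term of $\Delta^{m/2}v$ in which $\chi$ is not differentiated has squared norm $\ell^d$ times the left side of (4.3). The other terms have squared norm at most

$$C_{\varepsilon,m,d}\,\ell^{d-2}\sum(1+|\xi+\eta|^{2m})|f(\eta)|^2.$$

For large $\ell$ this proves (4.3) with constant $\mu_1-2\varepsilon$. In particular $N\ge1$. Also $N|\Gamma|\le(1+2\varepsilon)^d|B|$.

Finally, multiply the frequencies, and divide the points, by the factor which makes $N|\Gamma|=|B|$. This factor is at least $(1+2\varepsilon)^{-1}$, so the new constant exceeds $\mu$ if $\varepsilon$ was small enough. ∎

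**5. The obstruction in two or more dimensions.** Let $d\ge2$. In this section $C$ and $c$ denote positive constants depending only on $d$. We show that for large $m$ the conclusion of the Lemma, with $\mu<1$, forces

$$\log\log\log m\le(2/\mu)^C. \tag{5.1}$$

We may suppose that $\log(2/\mu)\le m$, since otherwise there is nothing to prove.

The plan is to attach to $X$ a density $q$ on frequency space, of total mass $|B|$. Inequality (4.3) makes $q$ close to the indicator of $B$ at scale $1/m$. This property is inherited at all coarser scales, and the curvature of $\partial B$ prevents it from holding at too many of them.

Put $T=4m$. For $1\le t\le T$ and $R\ge1$, define

$$v_t(y)=t\min(y,1)+T(y-1)_+,\qquad w(\xi)=w_{t,R}(\xi)=\exp v_t((|\xi|-R)_+),$$

$$G(\xi)=\sum_{\eta\in\Gamma}\frac{e_\eta e_\eta^*}{w(\xi+\eta)},\qquad q(\xi)=q_{t,R}(\xi)=\frac{e_0^*G(\xi)^{-1}e_0}{w(\xi)} .$$

When $R=1$ we write $w_t$ and $q_t$.

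The $e_\eta$ span $\mathbb C^N$, so $G$ is positive definite. Replacing $\xi$ by $\xi+\eta$ conjugates $G$ by the unitary matrix $\operatorname{diag}(e_\eta)$. Thus $\det G$ is $\Gamma$-periodic, and

$$q(\xi+\eta)=\frac{e_\eta^*G(\xi)^{-1}e_\eta}{w(\xi+\eta)}.$$

These numbers sum to $N$, whence $\int q=N|\Gamma|=|B|$. We may therefore define

$$H(t)=\int_{|\xi|>1}q_t=\int_B(1-q_t).$$

Consider the Hilbert space of sequences with norm $\|f\|_{w,\xi}^2=\sum w(\xi+\eta)|f(\eta)|^2$. In the normalized coordinate basis, the orthogonal projection onto the sequences belonging to $I$ has diagonal entries $1-q(\xi+\eta)$. In particular,

$$1-q(\xi)=\max_{f\in I}\frac{w(\xi)|f(0)|^2}{\|f\|^2_{w,\xi}}. \tag{5.2}$$

For a unit vector $\theta$ and $y\ge0$, the quantity $|(R+y)\theta+\eta|-R$ is nonincreasing in $R$, and is constant when $\eta=0$. By (5.2), $q_{t,R}((R+y)\theta)$ is nonincreasing in $R$. In polar coordinates this shows that, for bounded measurable $\phi\ge0$,

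$$R^{1-d}\int_{|\xi|>R}\phi(|\xi|-R)\,q_{t,R}(\xi)\,d\xi\quad\text{is nonincreasing in }R. \tag{5.3}$$

*The finest scale.* Fix $\xi$, and take $w=w_T$. On the sequences in $I$ of finite norm $\|\cdot\|_{w,\xi}$, consider the form

$$h(f)=\sum_{\xi+\eta\in B}|f(\eta)|^2.$$

Its eigenvalues lie in $[0,1]$, and its trace is $\sum_{\xi+\eta\in B}(1-q_T(\xi+\eta))$.

For $0<\tau<1$, put $\beta=(2m)^{-1}\log(2/(\mu\tau))$. Outside the shell $\bigl||\zeta|-1\bigr|\le\beta$ we have

$$|\zeta|^{2m}\le e^{2m(|\zeta|-1)}\le e^{-2m\beta}w_T(\zeta).$$

Let $f$ be a combination of eigenvectors with eigenvalues at least $\tau$, and suppose that $f(\eta)=0$ whenever $\xi+\eta$ lies in the shell. By (4.3),

$$\mu h(f)\le e^{-2m\beta}\|f\|_{w,\xi}^2\le\tfrac12\mu h(f),$$

and so $f=0$. Hence the number of eigenvalues at least $\tau$ is at most the number of points of $\xi+\Gamma$ in the shell. The shell has volume at most $C(\beta+\beta^d)$. Integrating over $0<\tau<1$, and over $\xi$ in a cell of $\Gamma$, gives

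$$TH(T)\le C\log(2/\mu). \tag{5.4}$$

*The coarser scales.* Let $F(t,R)$ be the integral of $\log\det G$ over a cell of $\Gamma$. Differentiation gives

$$\partial_RF=\int_{|\xi|>R}v_t'(|\xi|-R)\,q_{t,R}\,d\xi,\qquad \partial_tF=-\int_{|\xi|>R}\min(|\xi|-R,1)\,q_{t,R}\,d\xi .$$

Both derivatives are continuous, since $q$ is continuous and decreases exponentially, locally uniformly in the parameters.

Put $W(R)=F(t,R)-F(T,R)$. By the second formula and (5.3), $R^{1-d}W(R)$ is nonincreasing. Therefore $W'(1)\le(d-1)W(1)$. The first formula, with $v_t'\ge t$ and $v_T'=T$, gives

$$W'(1)\ge tH(t)-TH(T).$$

Furthermore $w_{t,1}\ge w_{T,2}$, so that $F(t,1)\le F(T,2)$. Using (5.3) once more,

$$W(1)\le\int_1^2\partial_RF(T,R)\,dR\le TH(T)\int_1^2R^{d-1}dR .$$

It follows that $tH(t)\le2^dTH(T)$. With $b=C\log(2/\mu)\ge1$, we conclude from (5.4) that

$$H(t)\le b/t,\qquad1\le t\le T. \tag{5.5}$$

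*A martingale on the sphere of directions.* By (5.5) with $t=T$, there is a $y\le Cb/T$ for which $q_T((1+y)\theta)$ has mean at most $1/4$ over $\theta\in\partial B$. The set $\Theta$ on which this function is at most $1/2$ has at least half the measure of $\partial B$.

For $\theta\in\Theta$, let $f^\theta$ attain the maximum in (5.2) at $(1+y)\theta$, normalized by $f^\theta(0)=1$. It is a normalized column of the projection, and so depends continuously on $\theta$. Its squared norm at $(1+y)\theta$ is at most $2e^{Ty}$. Since $\log w_T$ has Lipschitz constant $T$,

$$\sum_\eta w_T(\theta+\eta)|f^\theta(\eta)|^2\le A,\qquad A=2e^{Cb}. \tag{5.6}$$

Let $E$ denote the mean over $\Theta$. Dyadic cubes of diameter $2^{-j}$ cut $\Theta$ into at most $C2^{dj}$ pieces. Let $f_j^\theta$ be the mean of $f^{\theta'}$ over the piece containing $\theta$, pieces of measure zero being ignored. Then $f_j^\theta\in I$ and $f_j^\theta(0)=1$. The $f_j$ form a martingale with values in $\ell_2(\Gamma)$, and their squared norms are at most $A$.

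Let $K\ge A$ be a number to be fixed below, and put

$$k=\lceil e^{2K}\rceil,\qquad j_0=\lceil C_1K\rceil,\qquad j_i=(2d+2)^ij_0,$$

where $C_1=C_1(d)$ is large. Martingale increments are orthogonal. Hence two consecutive terms $j,j'$ of $j_0,\ldots,j_k$ satisfy

$$E\|f_{j'}-f_j\|_{\ell_2}^2\le Ae^{-2K}. \tag{5.7}$$

Put $t=2^{j'}$, so that $t\ge5K$. Suppose that

$$T\ge5\cdot2^{j_k}. \tag{5.8}$$

We shall use $f_{j'}^\theta$ in (5.2) at the points $\xi=(1-y)\theta$, $0\le y\le K/t$, and contradict (5.5).

Define

$$Z(\theta)=\{\eta\in\Gamma:\ |\eta|\ge\tfrac12,\ \bigl||\theta+\eta|-1\bigr|\le K/t\}.$$

For $\eta\in Z(\theta)$ we have $w_t(\xi+\eta)\le e^{2K}$. For $\eta\notin Z(\theta)$ and $|\theta'-\theta|\le1/t$, we claim that

$$w_t(\xi+\eta)\le e\,w_T(\theta'+\eta). \tag{5.9}$$

Write $z=(|\theta'+\eta|-1)_+$, and recall that $v_t$ has Lipschitz constant $T$. There are three cases.

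(a) If $|\theta+\eta|<1-K/t$, then $\xi+\eta\in B$ and the left side of (5.9) is 1.

(b) If $|\eta|<1/2$, then $\theta\cdot(\theta+\eta)\ge y/2$, so that $|\xi+\eta|\le|\theta+\eta|$. Hence $\log w_t(\xi+\eta)\le v_t(z+1/t)\le1+Tz$.

(c) If $|\theta+\eta|>1+K/t$, then $z\ge K/(2t)$. Since $T\ge5t$,

$$\log w_t(\xi+\eta)\le v_t\Big(z+\frac{2K}t\Big)\le\frac{5K}2+T\Big(z-\frac K{2t}\Big)\le Tz .$$

This proves (5.9). By (5.6) and convexity, for all the points $\xi$ under consideration,

$$\|f_{j'}^\theta\|_{w_t,\xi}^2\le U(\theta):=eA+e^{2K}\sum_{\eta\in Z(\theta)}|f_{j'}^\theta(\eta)|^2. \tag{5.10}$$

Now fix $\eta$. If $\eta\in Z(\theta)$, then $|2\theta\cdot\eta+|\eta|^2|\le3K/t$. This confines $\theta\cdot\eta/|\eta|$ to an interval of length at most $6K/t$. Because $d\ge2$, such $\theta$ form a set of measure at most $C\sqrt{K/t}$. This is the one step which fails on the circle.

Since $f_j$ is constant on each of at most $C2^{dj}$ pieces,

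$$E\sum_{\eta\in Z(\theta)}|f_j^\theta(\eta)|^2\le C2^{dj}A\sqrt{K/t}=CA\sqrt K\,2^{-j}\le Ae^{-2K},$$

provided $C_1$ is large enough. Combining this with (5.7) gives $EU\le(e+4)A\le7A$. Thus $U\le14A$ on at least half of $\Theta$.

For these $\theta$, (5.2) and (5.10) show that

$$1-q_t((1-y)\theta)\ge\frac1{14A},\qquad0\le y\le K/t .$$

Consequently $H(t)\ge cK/(At)$, with $c$ independent of $K$. If $K=CAb$ with $C$ sufficiently large, this contradicts (5.5).

For this $K$, therefore, (5.8) is false. It follows that $\log m\le Cj_k$, and so $\log\log\log m\le CK$. Since $K\le(2/\mu)^C$, we have proved (5.1).

By the Lemma, $\liminf g_n/a_n\ge(\log\log\log m)^c$ for all large even $m$. Applying (4.1) with the next even integer extends this, with a smaller $c$, to all large real $m$. Applying (4.1) with one large even order shows that the lower limit exceeds 1 for every $m>d/2$. Together with Theorem 1, this gives

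**THEOREM 4.** *Let $M$ be a closed connected smooth Riemannian manifold of dimension $d\ge2$, for example the sphere. For every real $m>d/2$,*

$$1<\liminf_{n\to\infty}\frac{g_n}{a_n}\le\limsup_{n\to\infty}\frac{g_n}{a_n}\le\kappa_{2m/d}.$$

*There are $c>0$ and $m_0$, depending only on $d$, such that for $m\ge m_0$,*

$$\liminf_{n\to\infty}\frac{g_n}{a_n}\ge(\log\log\log m)^c .$$

The two bounds are far apart, and we have not determined the true rate of growth in $m$ on the sphere. Nor do our results decide whether hexagonal grids are optimal for small orders such as $m=2$.
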